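## A SECOND-ORDER CHARACTERIZATION OF STRONG STABILITY FOR GENERALIZED EQUATIONS WITH AN ARBITRARY CONE-VALUED MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize strong stability, in the sense of Kojima, for solutions of finite-dimensional generalized equations $Df(x)\in[\Theta(F(x))]^tDF(x)$ with twice continuously differentiable $f$ and $F$. The cone-valued mapping $\Theta$ is arbitrary, and no constraint qualification is assumed. The characterization consists of a closedness condition, a primal second-order condition, and a dual second-order condition. Strong stability turns out to be equivalent to local unique solvability of all slightly perturbed problems. It always implies that the solution is Hölder continuous with exponent $1/2$ and that its objective value is Lipschitz continuous. For semialgebraic $\Theta$ with rational coefficients, the characterization can be converted effectively into polynomial inequalities. If $\Theta$ is given by a semialgebraic Lagrangian cycle and the generalized Mangasarian–Fromovitz constraint qualification holds, then the primal condition alone is necessary and sufficient.

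**Key words.** generalized equation, strong stability, second-order conditions, Hölder continuity, semialgebraic mapping, Lagrangian cycle

**MSC codes.** 90C31, 49K40, 49J53, 14P10

**1. Introduction.** This paper is concerned with the generalized equation

$$(1.1)\qquad \text{find } x\in\mathbb R^n \text{ with } Df(x)\in[\Theta(F(x))]^tDF(x),$$

which was studied by Günzel, Hernández Escobar, and Rückmann [9]. Here $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ and $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$, and each value of $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$ is a cone. Solutions of (1.1) are called *stationary points*.

*Example* 1.1. Let $C\subset\mathbb R^m$ be closed, and let $-\Theta$ be its regular, limiting, or Clarke normal cone mapping. Then (1.1) is the corresponding optimality condition for minimizing $f(x)$ subject to $F(x)\in C$. The C-stationarity condition for mathematical programs with complementarity constraints (MPCC) also has this form [9, Remark 4.4].

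A stationary point is *strongly stable* if it persists, locally uniquely and continuously, under all small $\mathcal C^2$-perturbations of $(f,F)$. Kojima [16] introduced this concept for nonlinear programs and expressed it through the first and second derivatives of the data. Later characterizations treat particular classes. We refer to [2, Chapter 5] for local minimizers under convex constraints, to [8, 13] for MPCC under linear independence, and to [11, 12] for MPCC under weaker constraint qualifications.

For general $\Theta$, the paper [9] gives necessary conditions for strong stability. When $\Theta$ has a closed graph, it also shows that strong stability is equivalent to *weak stability*, that is, to local unique solvability without continuity. It gives no counterpart of Kojima's characterization. Our purpose is to provide one for the whole class (1.1).

Criteria for Robinson's strong regularity [20] do not settle this question. Kummer's inverse function theorem [17], Mordukhovich's coderivative criterion [19], and the recent results in [7, 18], when applied to the Karush–Kuhn–Tucker system, concern the Lipschitz behavior of the point together with its multiplier. At a strongly stable point the multipliers may be nonunique and even unbounded, and the point itself need not move in a Lipschitz way. The closest work on nonunique multipliers is that of Klatte and Kummer [15], who characterize Lipschitz stability of stationary points of nonlinear programs and variational inequalities by conditions on sequences. Hölder estimates under constraint qualifications and second-order conditions can be found in [5, 6].

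We work with the set $Z$ of all first-order jets at which (1.1) holds. Uniqueness is governed by *secants* of $\Theta$, which extend the strict graphical derivative by a second-order term. Existence is governed by *conormals*, which are limits of proximal normals to $Z$. Secants and conormals do not depend on the Hessians of the data. These enter only through linear equations, and a secant or conormal that satisfies them is called *critical*. Our results fall into three groups:

- For every $\Theta$, a stationary point is strongly stable if and only if $Z$ is locally closed, no secant is critical, and no conormal is critical (Theorem 5.4).
- For every $\Theta$, weak stability implies strong stability, a Hölder estimate with the optimal exponent $1/2$ for the point, and a Lipschitz estimate for its objective value (Theorem 3.2).
- For semialgebraic $\Theta$ with rational coefficients, strong stability is described by computable polynomial inequalities (Corollary 6.1). For semialgebraic Lagrangian cycles and under the generalized Mangasarian–Fromovitz constraint qualification, the secant condition alone decides it (Theorem 6.3).

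Secants and conormals are defined by limits, and evaluating them for a given $\Theta$ is a separate task. We carry this out for one class of nonconvex, nonpolyhedral constraints.

Section 2 fixes the notation, and section 3 derives the estimates. Sections 4 and 5 treat uniqueness and existence, respectively, and the latter contains the main theorem. Sections 6 and 7 are devoted to applications.

**2. Notation and auxiliary results.** Vectors and matrices carry the Euclidean and the Frobenius norm, respectively, and $V_\delta$ is the closed ball of radius $\delta$ around $0\in\mathbb R^n$. A cone is a set that is invariant under multiplication by positive numbers. It may be empty and need not contain the origin.

We identify a problem (1.1) with the mapping $G=(f,F)=(G_0,\dots,G_m)$ and write $\Sigma(G)$ for its set of stationary points. By $\|G\|^V$ we denote the supremum over $V$ of the absolute values of the $G_i$ and of their partial derivatives up to order two. The seminorm $\|G\|_1^V$ uses derivatives up to order one only. Throughout, $\bar G=(\bar f,\bar F)$ is a fixed problem and $0\in\Sigma(\bar G)$.

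DEFINITION 2.1 (cf. [9, Definitions 3.3 and 3.4]). *The point $0$ is* weakly stable *if there are $\bar\delta,\bar\varepsilon>0$ such that $\Sigma(G)\cap V_{\bar\delta}$ consists of exactly one point $\hat x(G)$ whenever $\|G-\bar G\|^{V_{\bar\delta}}\le\bar\varepsilon$. It is* strongly stable *if $\bar\delta,\bar\varepsilon$ can be chosen so that, in addition, $\hat x(G)\to0$ as $\|G-\bar G\|^{V_{\bar\delta}}\to0$.*

For $B\in\mathbb R^{(m+1)\times n}$ we write $c^t$ for row $0$ of $B$ and $A$ for the matrix of the remaining rows. Indices and bars on $B$ carry over to $c$ and $A$. Define

$$M(y)=\{\ell=(\ell_0,-\theta)\mid \ell_0>0,\ \theta\in\Theta(y),\ \|\ell\|=1\},$$

$$Z=\{(y,B)\mid B^t\ell=0\text{ for some }\ell\in M(y)\},\qquad j_G(x)=(F(x),DG(x)).$$

Since $\Theta(y)$ is a cone, $x\in\Sigma(G)$ holds if and only if $j_G(x)\in Z$. Moreover,

$$(2.1)\qquad (y,(I-\ell\ell^t)B)\in Z\quad\text{for all }\ell\in M(y)\text{ and all }B.$$

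We put

$$\bar z=(\bar y,\bar B)=j_{\bar G}(0),\qquad Q(\ell)=\sum_{i=0}^m\ell_iD^2\bar G_i(0).$$

For $z=(y,B)$, the problem $G^z(x)=\bar G(x)+(0,y-\bar y)+(B-\bar B)x$ has the jet $z$ at $0$ and the same Hessians as $\bar G$.

We call $Z$ *locally closed* if $Z\cap U$ is closed in $U$ for some open ball $U$ around $\bar z$. The mapping $\Theta$ is *outer semicontinuous* (osc) if its graph $\operatorname{gr}\Theta$ is closed. The *generalized Mangasarian–Fromovitz constraint qualification* (GMFCQ) is the condition $\ker\bar A^t\cap\Theta(\bar y)\subset\{0\}$.

The first lemma is a quantitative form of the cutoff technique used in [9, 10].

LEMMA 2.2. *For each $\tau_0>0$ there is $c_0>0$ with the following property. Given $x\in\mathbb R^n$, $0<\tau\le\tau_0$, $g\in\mathbb R^{m+1}$, and $\Delta\in\mathbb R^{(m+1)\times n}$, there is a $\mathcal C^2$-mapping $E$ that vanishes outside $x+V_{\tau/2}$ and satisfies*

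$$E(x)=g,\qquad DE(x)=\Delta,\qquad \|E\|^{\mathbb R^n}\le c_0(\tau^{-2}\|g\|+\tau^{-1}\|\Delta\|).$$

*Proof.* Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes outside $V_{1/2}$. Take $E(x')=\chi((x'-x)/\tau)\,(g+\Delta(x'-x))$. □

The next lemma will take the place of a bound on the multipliers. For $\zeta\in\mathbb R^m$, let $B^\zeta$ arise from $B$ by replacing $A$ with $A+\zeta c^t$.

LEMMA 2.3. *Let $Z\cap U$ be closed in the open ball $U$, and let $(y,B)\in Z\cap U$. If $(y,B^\zeta)\in U$, then $(y,B^\zeta)\in Z$.*

*Proof.* The set $S=\{s\in[0,1]\mid (y,B^{s\zeta})\in Z\}$ is closed and contains $0$. Let $s\in S$, and choose $\theta\in\Theta(y)$ with $(A+s\zeta c^t)^t\theta=c$. Then

$$(A+s'\zeta c^t)^t\theta=(1+(s'-s)\langle\zeta,\theta\rangle)\,c.$$

The factor is positive for $s'$ near $s$, and $\Theta(y)$ is a cone. Hence $S$ is also open in $[0,1]$. □

LEMMA 2.4. *Let $\Theta$ be osc, and let GMFCQ hold. Then there is $\varepsilon>0$ such that $\ell_0\ge\varepsilon$ whenever $\|(y,B)-\bar z\|\le\varepsilon$, $\ell\in M(y)$, and $B^t\ell=0$. In particular, $Z$ is locally closed.*

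*Proof.* Otherwise, a limit of such vectors $\ell$ has the form $(0,-\theta)$ with $0\ne\theta\in\Theta(\bar y)\cap\ker\bar A^t$. The last assertion follows by passing to convergent subsequences of multipliers. □

**3. Consequences of weak stability.** In this section $\Theta$ is arbitrary and $0$ is weakly stable. We fix $\bar\delta,\bar\varepsilon$ as in Definition 2.1 and put $V=V_{\bar\delta}$. Uniqueness for all nearby problems already forces an error bound.

THEOREM 3.1. *There is $K>0$ such that*

$$(3.1)\qquad \|x-\hat x(G)\|\le K\big(\|y-F(x)\|^{1/2}+\|B-DG(x)\|\big)$$

*for all $x\in V$, all $(y,B)\in Z$, and all $G$ with $\|G-\bar G\|^V\le\bar\varepsilon/2$.*

*Proof.* Let $\tau=\|x-\hat x(G)\|>0$. Apply Lemma 2.2 at $x$ with $\tau_0=2\bar\delta$, $g=(0,y-F(x))$, and $\Delta=B-DG(x)$. Both $x$ and $\hat x(G)$ are stationary for $G+E$, so $\|E\|^V>\bar\varepsilon/2$. Hence one of the numbers $c_0\tau^{-2}\|g\|$ and $c_0\tau^{-1}\|\Delta\|$ exceeds $\bar\varepsilon/4$. This gives (3.1). □

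The scaling in (3.1) is that of the cone condition for intrinsic Lipschitz graphs in Carnot groups [4]. We do not use that theory.

THEOREM 3.2. *The following statements hold:*

- (i) *The point $0$ is strongly stable.*
- (ii) *The set $Z$ is locally closed.*
- (iii) *There are an open neighborhood $\mathcal W$ of $\bar G$ with respect to $\|\cdot\|^V$ and $K'>0$ such that, for all $G,\tilde G\in\mathcal W$,*

$$(3.2)\qquad \|\hat x(\tilde G)-\hat x(G)\|\le K\Big(\sup_V\|\tilde F-F\|^{1/2}+\sup_V\|D\tilde G-DG\|\Big),$$

$$(3.3)\qquad |\tilde f(\hat x(\tilde G))-f(\hat x(G))|\le K'\|\tilde G-G\|_1^V.$$

*Proof.* Taking $x=\hat x(\tilde G)$ and $(y,B)=j_{\tilde G}(x)$ in (3.1) gives (3.2), and hence (i).

Let $z\in\operatorname{cl}Z$ be near $\bar z$. Apply (3.1) to $G^z$, to $x=0$, and to a sequence in $Z$ that tends to $z$. We obtain $\hat x(G^z)=0$, that is, $z\in Z$. Thus (ii) holds with some ball $U$.

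It remains to prove (3.3). By (i), there is $\rho\in(0,\bar\varepsilon/2]$ such that $\|G-\bar G\|^V\le\rho$ and $\|\zeta\|\le\rho$ have two consequences:

- The jet $(y,B)=j_G(\hat x(G))$ satisfies $(y,B^\zeta)\in U$.
- For each $s\in f(V)$, the problem $(f,F+\zeta(f-s))$ is within distance $\bar\varepsilon$ of $\bar G$.

Let $b\in\mathbb R^m$, and suppose that $(f,F)$ and $(f,F+b)$ are both within distance $\rho$ of $\bar G$. Denote their stationary points by $x$ and $x'$. We claim that

$$(3.4)\qquad |f(x')-f(x)|\le\|b\|/\rho.$$

If not, then $x\ne x'$, and $\zeta=b/(f(x')-f(x))$ satisfies $\|\zeta\|<\rho$. Consider the problem $(f,F+\zeta(f-f(x)))$. Its jets at $x$ and $x'$ arise from $j_{(f,F)}(x)$ and $j_{(f,F+b)}(x')$, respectively, by the operation $B\mapsto B^\zeta$. By Lemma 2.3 both points are stationary, which is impossible.

Let $\mathcal W$ be the open ball of radius $\rho/3$ around $\bar G$. For $G,\tilde G\in\mathcal W$ put

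$$\tilde x=\hat x(\tilde G),\qquad b=\tilde F(\tilde x)-F(\tilde x),\qquad x'=\hat x(f,F+b).$$

Applying (3.1) to $(f,F+b)$, to $\tilde x$, and to $j_{\tilde G}(\tilde x)$ gives

$$\|\tilde x-x'\|\le K\|D\tilde G(\tilde x)-DG(\tilde x)\|.$$

Since $Df$ is bounded on $V$, uniformly for $G\in\mathcal W$, this estimate and (3.4) imply (3.3). □

*Remark* 3.3. For osc mappings, (i) is contained in [9, Theorem 4.6]. Estimate (3.3) holds even when the multipliers are unbounded.

The exponent in (3.2) cannot be improved, even for nonlinear programs; cf. [5]. Indeed, minimize $x_1+x_2^2/2$ subject to $x_1\ge0$ and $x_1+ax_2\ge b$. For $a=b=0$ the origin is strongly stable by [16, Theorem 7.2]. For $a>0$ the solution is $(0,0)$ if $b=0$, and it is $(0,a)$ if $b=a^2$.

In this example both problems vary with $a$. The next lemma shows that the square-root rate is never attained along a ray of right-hand sides issuing from a fixed problem. This is the key to the necessity of our dual condition.

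LEMMA 3.4. *Let $G\in\mathcal W$ with $\hat x(G)=0$, and let $\beta\in\mathbb R^m$. Then $\hat x(f,F+t\beta)=o(\sqrt t)$ as $t\downarrow0$.*

*Proof.* Suppose that there are $t_k\downarrow0$ such that $x_k=\hat x(f,F+t_k\beta)$ and $\tau_k=\|x_k\|$ satisfy $t_k=O(\tau_k^2)$. By (3.2), $\tau_k\to0$. Put $u_k=x_k/\tau_k$ and $y_k=F(x_k)+t_k\beta$, and choose $\ell_k\in M(y_k)$ with $DG(x_k)^t\ell_k=0$. We may assume that $\ell_k\to\ell$, so that $DG(0)^t\ell=0$. Since $Z$ is closed in $U$, passing to the limit in (2.1) shows that

$$(3.5)\qquad (F(0),B)\in Z\quad\text{whenever }(F(0),B)\in U\text{ and }B^t\ell=0.$$

*Case* 1: $\ell_0>0$. Choose $\beta_0\in\mathbb R$ such that $\tilde\beta=(\beta_0,\beta)$ is orthogonal to $\ell$, and put

$$G^k(x)=G(x)+(t_k/\tau_k)\langle u_k,x\rangle\tilde\beta.$$

Then $G^k\to G$, and (3.5) gives $\hat x(G^k)=0$ for large $k$. Moreover, $F^k(x_k)=y_k$ and

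$$DG^k(x_k)^t\ell_k=(t_k/\tau_k)\langle\tilde\beta,\ell_k\rangle u_k=o(\tau_k).$$

Now (2.1) and (3.1) give $\tau_k=o(\tau_k)$, a contradiction.

*Case* 2: $\ell_0=0$. Choose $N_k\to\infty$ with $N_k\tau_k\to0$ and $N_k\ell_{k0}\to0$. Put

$$f^k(x)=f(x)\pm N_k\tau_k\langle u_k,x\rangle,$$

with the sign chosen so that $|f^k(x_k)-f^k(0)|\ge N_k\tau_k^2$. By (3.5), the point $0$ is stationary for $G^k=(f^k,F)$ when $k$ is large.

The vector $r_k=DG^k(x_k)^t\ell_k$ has norm $\ell_{k0}N_k\tau_k=o(\tau_k)$. Apply Lemma 2.2 at $x_k$ with $\tau=\tau_k$, $g=0$, and $\Delta=-\ell_kr_k^t$. This gives $E_k\to0$ such that

$$\hat x(G^k+E_k)=0,\qquad \hat x(G^k+E_k+(0,t_k\beta))=x_k.$$

As $E_k$ vanishes at $0$ and at $x_k$, estimate (3.4) yields $N_k\tau_k^2=O(t_k)=O(\tau_k^2)$. This contradicts $N_k\to\infty$. □

**4. Secants and local uniqueness.** From now on we no longer assume that $0$ is weakly stable.

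DEFINITION 4.1. *Consider sequences $\tau_k\downarrow0$, $y_k,y_k'\to\bar y$, $\ell_k\in M(y_k)$, $\ell_k'\in M(y_k')$, and $w_{k0}\in\mathbb R$. Put*

$$w_k=\frac{y_k'-y_k}{\tau_k},\qquad W_k=(w_{k0},w_k),\qquad \xi_k=\frac{(I-\ell_k\ell_k^t)\ell_k'}{\tau_k}.$$

*A tuple $(\ell,\ell',W,q,q',\xi)$ is a* secant *of $\Theta$ at $\bar y$ if there are such sequences with*

$$(\ell_k,\ell_k',W_k)\to(\ell,\ell',W),\qquad \frac{2\langle\ell_k,W_k\rangle}{\tau_k}\to q\in\mathbb R,\qquad -\frac{2\langle\ell_k',W_k\rangle}{\tau_k}\to q'\in\mathbb R,$$

*and either $\xi_k\to\xi$ (a* finite *secant) or $\|\xi_k\|\to\infty$ and $\xi_k/\|\xi_k\|\to\xi$ (an* infinite *secant).*

DEFINITION 4.2. *A secant is* critical *if there is a unit vector $u\in\mathbb R^n$ with*

$$\bar B^t\ell=\bar B^t\ell'=0,\qquad W=\bar Bu,\qquad q=u^tQ(\ell)u,\qquad q'=u^tQ(\ell')u,$$

*such that, moreover, $\bar B^t\xi+Q(\ell')u=0$ in the finite case and $\bar B^t\xi=0$ in the infinite case.*

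THEOREM 4.3. *The following conditions are equivalent:*

- (i) *No secant of $\Theta$ at $\bar y$ is critical.*
- (ii) *There are $\delta,\varepsilon>0$ such that each $G$ with $\|G-\bar G\|^{V_\delta}\le\varepsilon$ has at most one stationary point in $V_\delta$.*

*If they hold, then every sufficiently small $\delta>0$ can be used in* (ii).

*Proof.* (i) ⇒ (ii). Suppose that the property in (ii) fails for a sequence of radii $\delta_k\to0$. Then there are problems $G^k$ with $\|G^k-\bar G\|^{V_{\delta_k}}\to0$ that have distinct stationary points $x_k,x_k'\in V_{\delta_k}$. Let $\ell_k\in M(F^k(x_k))$ and $\ell_k'\in M(F^k(x_k'))$ be corresponding multipliers, and put

$$\tau_k=\|x_k'-x_k\|,\qquad W_k=(G^k(x_k')-G^k(x_k))/\tau_k.$$

Along a subsequence, $(x_k'-x_k)/\tau_k\to u$, $\ell_k\to\ell$, and $\ell_k'\to\ell'$. Then $W_k\to\bar Bu$ and $\bar B^t\ell=\bar B^t\ell'=0$. Taylor's formula for $\langle\ell_k,G^k\rangle$ at $x_k$ and for $\langle\ell_k',G^k\rangle$ at $x_k'$ gives the required values of $q$ and $q'$. Finally,

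$$DG^k(x_k)^t\xi_k=\tau_k^{-1}\big(DG^k(x_k)-DG^k(x_k')\big)^t\ell_k'\to-Q(\ell')u.$$

Whether or not $\xi_k$ is bounded, a further subsequence defines a critical secant.

(ii) ⇒ (i). Take a critical secant together with its sequences. Put $\Pi_k=I-\ell_k\ell_k^t$ and

$$\hat W_k=W_k-\frac{\tau_k}{2}\big(u^tD^2\bar G_i(0)u\big)_{i=0}^m.$$

The conditions on $q$ and $q'$ become

$$(4.1)\qquad \langle\ell_k,\hat W_k\rangle=o(\tau_k),\qquad \langle\ell_k',\hat W_k\rangle=-\tau_k\,u^tQ(\ell')u+o(\tau_k).$$

We construct matrices $B_k\to\bar B$ with

$$(4.2)\qquad B_k^t\ell_k=0,\qquad B_ku=\hat W_k+o(\tau_k),\qquad B_k^t\xi_k\to-Q(\ell')u.$$

The matrices $\hat B_k=\Pi_k\big(\bar B+(\hat W_k-\bar Bu)u^t\big)$ tend to $\bar B$ and have the first two properties. For a finite secant they also have the third.

For an infinite secant, put

$$v_k=-(I-uu^t)\big(Q(\ell')u+\hat B_k^t\xi_k\big),\qquad B_k=\hat B_k+\xi_kv_k^t/\|\xi_k\|^2.$$

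Since $\bar B^t\xi=0$, we have $v_k=o(\|\xi_k\|)$ and hence $B_k\to\bar B$. The first two properties persist because $\xi_k\perp\ell_k$ and $v_k\perp u$. The component of $B_k^t\xi_k+Q(\ell')u$ orthogonal to $u$ vanishes by construction. Its component along $u$ tends to zero by (4.1), because

$$\langle\xi_k,B_ku\rangle=\langle\xi_k,\hat W_k\rangle=\tau_k^{-1}\big(\langle\ell_k',\hat W_k\rangle-\langle\ell_k,\ell_k'\rangle\langle\ell_k,\hat W_k\rangle\big).$$

This proves (4.2).

Let $G^k=G^{(y_k,B_k)}$ and $x_k=\tau_ku$. The point $0$ is stationary for $G^k$. Since $B_k^t\ell_k'=\tau_kB_k^t\xi_k$, Taylor's formula and (4.2) give

$$F^k(x_k)=y_k'+o(\tau_k^2),\qquad DG^k(x_k)^t\ell_k'=o(\tau_k).$$

By Lemma 2.2 there are $E_k\to0$, vanishing near $0$, such that the jet of $G^k+E_k$ at $x_k$ equals

$$\big(y_k',\ (I-\ell_k'(\ell_k')^t)DG^k(x_k)\big).$$

By (2.1), both $0$ and $x_k$ are stationary for $G^k+E_k$. This contradicts (ii). □

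Under GMFCQ the condition takes a simpler form. Let

$$\mathcal L=\{\theta\in\Theta(\bar y)\mid\bar A^t\theta=\bar c\},\qquad H(\theta)=Q(1,-\theta)$$

be the set of Lagrange vectors and the Hessian of the Lagrangian.

LEMMA 4.4. *Let $\Theta$ be osc, and let GMFCQ hold. A critical secant exists if and only if there are $\theta,\theta'\in\mathcal L$, a unit vector $u$, numbers $\tau_k\downarrow0$, and sequences $(y_k,\theta_k)\to(\bar y,\theta)$ and $(y_k',\theta_k')\to(\bar y,\theta')$ in $\operatorname{gr}\Theta$ with the following property. Setting*

$$w_k=\frac{y_k'-y_k}{\tau_k},\qquad \eta_k=\frac{\theta_k'-\theta_k}{\tau_k},\qquad H=H\Big(\frac{\theta+\theta'}2\Big),$$

*we have $w_k\to\bar Au$, and one of the following holds:*

- (a) *$\eta_k\to\eta$ and $\bar A^t\eta=Hu$.*
- (b) *$\|\eta_k\|\to\infty$, $\bar A^t\eta_k=o(\|\eta_k\|)$, and $\langle w_k,\eta_k\rangle\to u^tHu$.*

*Proof.* For a critical secant, GMFCQ gives $\ell_0,\ell_0'>0$. Write $\ell_k=\ell_{k0}(1,-\theta_k)$ and $\ell_k'=\ell_{k0}'(1,-\theta_k')$. The conditions on $q$ and $q'$ read

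$$w_{k0}-\langle\theta_k,w_k\rangle=\tfrac{\tau_k}2u^tH(\theta)u+o(\tau_k),\qquad w_{k0}-\langle\theta_k',w_k\rangle=-\tfrac{\tau_k}2u^tH(\theta')u+o(\tau_k).$$

Suitable $w_{k0}$ exist if and only if $\langle w_k,\eta_k\rangle\to u^tHu$, and then $w_{k0}\to\langle\bar c,u\rangle$. In case (a) this convergence is automatic.

Furthermore, $\xi_k=-\ell_{k0}'\Pi_k(0,\eta_k)$, where $\Pi_k=I-\ell_k\ell_k^t$. We have

$$\ell_{k0}\|\eta_k\|\le\|\Pi_k(0,\eta_k)\|\le\|\eta_k\|,\qquad \bar B^t\Pi_k(0,\eta_k)=\bar A^t\eta_k+o(\|\eta_k\|).$$

Hence, up to subsequences, finite critical secants correspond to (a) and infinite ones to (b). □

*Remark* 4.5. Alternative (a) is a failure of Kummer's injectivity condition [17] for the Karush–Kuhn–Tucker system. In (b) the multipliers move much faster than the points. A small change of $\bar A$ then absorbs all components of the equation in (a) except the one along $u$.

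**5. Conormals and the characterization of strong stability.** A pair $(\beta,\Gamma)$ is a *proximal normal* to $Z$ at $(y,B)\in Z$ if there is $\sigma>0$ with

$$(5.1)\qquad \langle\beta,y'-y\rangle+\langle\Gamma,B'-B\rangle\le\sigma\big(\|y'-y\|^2+\|B'-B\|^2\big)\quad\text{for all }(y',B')\in Z.$$

Let $\ell\in M(y)$ satisfy $B^t\ell=0$. Then $Z$ contains the affine space $\{y\}\times\{B'\mid (B')^t\ell=0\}$. Therefore $\Gamma=\ell\omega^t$ for some $\omega\in\mathbb R^n$, and $\|\Gamma\|=\|\omega\|$. When we write a proximal normal as $(\beta,\ell\omega^t)$, the vector $\ell$ is always such a multiplier.

DEFINITION 5.1. *A triple $(\ell,\omega,\nu)$ is a* conormal *of $\Theta$ at $\bar z$ if there are nonzero proximal normals $(\beta_k,\ell_k\omega_k^t)$ to $Z$ at points $(y_k,B_k)\to\bar z$ such that*

$$\|\omega_k\|+\|A_k^t\beta_k\|\in\{0,1\},\qquad (\ell_k,\omega_k,A_k^t\beta_k)\to(\ell,\omega,\nu).$$

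*It is* critical *if $\nu+Q(\ell)\omega=0$.*

*Remark* 5.2. The vectors $\beta_k$ may be unbounded. The value $0$ in the normalization accounts for normals $(\beta_k,0)$ with $\beta_k\ne0$ and $A_k^t\beta_k=0$.

If $\ell=\ell_0(1,-\theta)$, then (5.1) with $A'=A$ shows that $(\beta,\ell_0A\omega)$ is a proximal normal to $\operatorname{gr}\Theta$ at $(y,\theta)$. Thus criticality is the adjoint equation of Mordukhovich's criterion [19], restricted to those normals that come from $Z$ and normalized differently.

LEMMA 5.3. *No conormal is critical if and only if there is $\gamma>0$ such that*

$$(5.2)\qquad \|A^t\beta+Q(\ell)\omega\|>\gamma\|\omega\|$$

*for all nonzero proximal normals $(\beta,\ell\omega^t)$ to $Z$ at all points $(y,B)$ sufficiently near $\bar z$.*

*Proof.* Suppose that (5.2) fails for $\gamma=1/k$ at points tending to $\bar z$. Scaling the normals and passing to a subsequence gives a critical conormal.

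Conversely, consider the sequences belonging to a critical conormal. If the value $0$ occurs infinitely often in the normalization, then (5.2) fails. Otherwise $(\omega,\nu)\ne0$, and hence $\omega\ne0$. Then (5.2) fails for large $k$, whatever $\gamma>0$ is. □

We can now prove the main result.

THEOREM 5.4. *Let $\Theta$ be an arbitrary cone-valued mapping, and let $0\in\Sigma(\bar G)$. Then the following are equivalent:*

- (i) *The point $0$ is strongly stable.*
- (ii) *The point $0$ is weakly stable.*
- (iii) *The set $Z$ is locally closed, no secant of $\Theta$ at $\bar y$ is critical, and no conormal of $\Theta$ at $\bar z$ is critical.*

*In particular, strong stability depends on $\bar G$ only through $\bar F(0)$, $D\bar G(0)$, and $D^2\bar G(0)$.*

*Proof.* Conditions (i) and (ii) are equivalent by Theorem 3.2.

(ii) ⇒ (iii). The first two assertions follow from Theorems 3.2 and 4.3. Let $(\beta,\Gamma)=(\beta,\ell\omega^t)$ be a nonzero proximal normal at a point $z=(y,B)\in Z$ so close to $\bar z$ that $G=G^z\in\mathcal W$. Then $\hat x(G)=0$. We verify (5.2) with $\gamma=1/(2K)$.

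First let $\omega\ne0$. For small $t>0$ put $G^t(x)=G(x)+t\Gamma x$ and $x_t=\hat x(G^t)$. Applying (3.1) to $G^t$, to $x=0$, and to $z$ gives $\|x_t\|\le Kt\|\omega\|$. We insert $j_{G^t}(x_t)\in Z$ into (5.1) and obtain

$$\langle A^t\beta+Q(\ell)\omega,x_t\rangle+t\|\omega\|^2\le o(t).$$

It follows that $\|A^t\beta+Q(\ell)\omega\|\ge\|\omega\|/K$.

Now let $\omega=0$, so that $\beta\ne0$. We must show that $A^t\beta\ne0$. Put $x_t=\hat x(f,F+t\beta)$. By Lemma 3.4, $\|x_t\|^2=o(t)$. Hence the jet $(y',B')\in Z$ of $(f,F+t\beta)$ at $x_t$ satisfies

$$y'-y=Ax_t+t\beta+o(t),\qquad \|y'-y\|^2+\|B'-B\|^2=o(t).$$

If $A^t\beta=0$, then (5.1) gives $t\|\beta\|^2\le o(t)$, which is false.

(iii) ⇒ (ii). Choose $\gamma$ and an open ball $U$ around $\bar z$ in which $Z$ is closed and (5.2) holds. Choose $\delta$ as in Theorem 4.3 and so small that $j_{\bar G}(V_\delta)\subset U$. We also take $\delta$ so small that all $G$ near $\bar G$ satisfy

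$$(5.3)\qquad \Big\|\sum_i\ell_iD^2G_i(x)-Q(\ell)\Big\|\le\frac\gamma2\quad\text{for }x\in V_\delta,\ \|\ell\|=1.$$

By Theorem 4.3, it suffices to show that each $G$ near $\bar G$ has a stationary point in $V_\delta$.

Put $d_G(x)=\operatorname{dist}(j_G(x),Z)$. We have $d_{\bar G}(0)=0$. Since $\Sigma(\bar G)\cap V_\delta=\{0\}$ and $Z$ is closed in $U$, the function $d_{\bar G}$ is positive on the boundary of $V_\delta$. Hence, for $G$ near $\bar G$, the minimum of $d_G$ over $V_\delta$ is attained at an interior point $x$. Moreover, $d_G(x)\le\gamma/2$, and $j_G(x)$ has a nearest point $z=(y,B)$ in $Z$, which lies in $U$.

Suppose that $d_G(x)>0$. Then $j_G(x)-z=(\beta,\ell\omega^t)$ is a nonzero proximal normal to $Z$ at $z$. Since $x$ is a local minimizer of $\|j_G(\cdot)-z\|^2$,

$$DF(x)^t\beta+\sum_i\ell_iD^2G_i(x)\omega=0.$$

We have $\|DF(x)-A\|\le\|\omega\|$ and $\|\beta\|\le\gamma/2$. Together with (5.3), this gives $\|A^t\beta+Q(\ell)\omega\|\le\gamma\|\omega\|$, contrary to (5.2). Hence $j_G(x)=z\in Z$. □

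*Example* 5.5. The conormal condition does not follow from the other two. Let $n=1$ and $\bar F(x)=(x,0)$, with $\Theta(0)=\mathbb R^2$ and $\Theta(y)=\emptyset$ for $y\ne0$. Near $\bar z$, the set $Z$ is given by $y=0$, and nearby problems have at most one stationary point. The proximal normal with $\beta=(0,1)$ and $\Gamma=0$ yields a critical conormal.

**6. Application to semialgebraic cone-valued mappings.** We use the basic facts of semialgebraic geometry in [1]: quantifier elimination, stratification, and Sard's theorem. For several classes, [9] proves that GMFCQ is necessary for strong stability. The second part of the next result shows that this question is decidable for every semialgebraic class with rational coefficients.

COROLLARY 6.1. *Let $\operatorname{gr}\Theta$ be given by a finite Boolean combination of polynomial inequalities with rational coefficients.*

- (i) *For each $n$, one can compute a finite Boolean combination of polynomial inequalities in $\bar F(0)$, $D\bar G(0)$, and $D^2\bar G(0)$ that holds if and only if $0$ is a strongly stable stationary point.*
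- (ii) *One can decide whether GMFCQ holds at all strongly stable stationary points of all problems* (1.1) *with this $\Theta$, in all dimensions $n$.*

*Proof.* The set $Z$, its local closedness, its proximal normals, and the limits in Definitions 4.1 and 5.1 are all described by first-order formulas over the real field. Thus (i) follows from Theorem 5.4 and effective quantifier elimination.

By [9, Theorem 3.25(ii)], a strongly stable point at which GMFCQ fails satisfies $n<\dim\operatorname{span}\Theta(\bar y)\le m$. Hence (ii) reduces to finitely many first-order sentences. □

Next we describe a class of mappings for which uniqueness implies existence.

DEFINITION 6.2. *We say that $\Theta$ is* given by a semialgebraic Lagrangian cycle *if $\Lambda=\operatorname{gr}\Theta$ is closed, semialgebraic, and of dimension $m$, and the following hold:*

- (i) *$\langle\theta,\dot y\rangle=0$ along every $\mathcal C^1$-curve $(y,\theta)$ in $\Lambda$.*
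- (ii) *$\Lambda$ is the support of a locally finite $m$-cycle with coefficients in $\mathbb Z$ or $\mathbb Z_2$.*

Condition (ii) holds when $\Lambda$ is a topological $m$-manifold. This covers the normal cones of closed convex semialgebraic sets and C-stationarity for MPCC. More generally, every closed semialgebraic set has a characteristic cycle, whose support has these properties [14, Chapter IX].

We need two standard facts about a locally compact space $X$ that is the support of a locally finite $N$-cycle; see [3, Chapter V] for the underlying homology theory.

- (D1) A continuous mapping $\Phi:X\to\mathbb R^N$ with compact zero set has a degree. The degree is invariant under homotopies whose zeros stay in a compact set, and it vanishes if $\Phi$ has no zero. It is nonzero if $\Phi$ maps an open set containing $\Phi^{-1}(0)$ homeomorphically onto an open neighborhood of $0$.
- (D2) If $X$ is a nonempty closed subset of a connected $N$-manifold, then $X$ is the whole manifold.

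The following result is in the spirit of the involutivity theorem for microsupports [14], which we do not use.

THEOREM 6.3. *Let $\Theta$ be given by a semialgebraic Lagrangian cycle, and let GMFCQ hold. Then $0$ is strongly stable if and only if no secant is critical, that is, if and only if neither alternative of Lemma* 4.4 *occurs.*

*Proof.* Only sufficiency has to be shown. By Theorem 5.4 we may replace $\bar G$ with its second-order Taylor polynomial. Choose a small $\delta$ as in Theorem 4.3. Put $N=n+m$ and $X=\operatorname{int}V_\delta\times\Lambda$, which is the support of an $N$-cycle, and define

$$\Phi_G(x,y,\theta)=\big(y-F(x),\ Df(x)^t-DF(x)^t\theta\big).$$

By Lemma 2.4 and $\Sigma(\bar G)\cap V_\delta=\{0\}$, the zeros of $\Phi_G$ lie in one compact subset of $X$ for all $G$ in a ball around $\bar G$. Thus these mappings have a common degree. It suffices to show that it is nonzero. Then all these problems are solvable, so $0$ is weakly and hence strongly stable.

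Write $\Phi=\Phi_{\bar G}$. For $p=(b,v)$ we have $\Phi-p=\Phi_G$ with $G=(\bar f-\langle v,\cdot\rangle,\bar F+b)$. Hence, for a small open ball $O$ around $0\in\mathbb R^N$, the semialgebraic mapping $\Phi:\Phi^{-1}(O)\to O$ is proper. Its image $R$ contains $0$. By uniqueness, all points of a fiber $\Phi^{-1}(p)$ have the same component $x=x(p)$. Therefore

$$\phi(p)=\bar f(x(p))-\langle v,x(p)\rangle$$

is a well-defined semialgebraic function on $R$.

Choose a connected semialgebraic $\mathcal C^2$-manifold $R_0$ that is open in $R$ and on which $\phi$ is $\mathcal C^2$. Stratify $\Phi^{-1}(R_0)$. By Sard's theorem, after shrinking $R_0$, the restriction of $\Phi$ to each stratum is a submersion into $R_0$.

Along a $\mathcal C^1$-curve in a stratum we have $y=\bar F(x)+b$ and $D\bar f(x)-v^t=\theta^tD\bar F(x)$. Thus Definition 6.2(i) gives

$$\dot\phi=\langle\theta,\dot y-\dot b\rangle-\langle x,\dot v\rangle=-\langle\theta,\dot b\rangle-\langle x,\dot v\rangle.$$

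Consequently, $(x,y,\theta)\mapsto(\Phi(x,y,\theta),(-\theta,-x))$ maps $\Phi^{-1}(R_0)$ into

$$\Lambda_0=\{(p,\pi)\in R_0\times\mathbb R^N\mid\langle\pi,\cdot\rangle=d\phi(p)\text{ on }T_pR_0\}.$$

This mapping is injective and proper, so it is a homeomorphism onto a closed subset. The set $\Lambda_0$ is a connected $N$-manifold. The nonempty set $\Phi^{-1}(R_0)$ is open in $X$ and hence is the support of an $N$-cycle. By (D2), the mapping is onto $\Lambda_0$.

The fibers of $\Lambda_0\to R_0$ are affine spaces of dimension $N-\dim R_0$, whereas the fibers of $\Phi$ over $R_0$ are compact. Thus $R_0$ is open in $\mathbb R^N$, and $\Phi:\Phi^{-1}(R_0)\to R_0$ is a homeomorphism. By (D1), the degree of $\Phi-p$ is nonzero for $p\in R_0$. □

Example 5.5 shows that GMFCQ cannot be omitted from Theorem 6.3.

**7. Application to an equality constraint with unbounded curvature.** Let $m,n\ge2$, $I=\{1,\dots,m-1\}$, and $\kappa_i\in\{-1,1\}$ for $i\in I$. We consider the program

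$$(7.1)\qquad \min f(x)\quad\text{s.t.}\quad F_m(x)=\tfrac23\sum_{i\in I}\kappa_i|F_i(x)|^{3/2}.$$

Put $\psi_i(y)=\kappa_i\operatorname{sign}(y_i)|y_i|^{1/2}$. Here $\Theta(y)$ is the line spanned by $(-\psi(y),1)$ if $y$ satisfies the constraint, and it is empty otherwise. Its graph is homeomorphic to $\mathbb R^m$ and satisfies Definition 6.2.

Assume that $\bar y=0$ and $D\bar f(0)=D\bar F_m(0)\ne0$. Then $\mathcal L=\{e_m\}$, and GMFCQ holds. Even the closed linear independence constraint qualification of [9, Definition 4.7] holds. Nevertheless, the answer splits into two cases, like Kojima's theorem with and without linear independence. Let $H=H(e_m)$ and $T=\ker\bar A$.

THEOREM 7.1. *Under these assumptions, $0$ is strongly stable if and only if one of the following holds:*

- (i) *$\operatorname{rank}\bar A=m$, and the restriction of the form $H$ to $T$ is nonsingular.*
- (ii) *All $\kappa_i$ have the same value $\kappa$, and $\kappa H$ is positive definite on $T$.*

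*Proof.* We apply Theorem 6.3. Consider sequences as in Lemma 4.4, and write

$$\theta_k=\mu_k(-\psi(y_k),1),\qquad \theta_k'=\mu_k'(-\psi(y_k'),1),$$

where $\mu_k,\mu_k'\to1$. We have $\psi_i(y_k')-\psi_i(y_k)=\kappa_is_{ki}\tau_kw_{ki}$ with numbers $s_{ki}\to\infty$. A direct computation and the mean value theorem give $w_{km}\to0$ and

$$(7.2)\qquad \eta_{ki}=-\mu_k'\kappa_is_{ki}w_{ki}-\psi_i(y_k)\eta_{km},\qquad \langle w_k,\eta_k\rangle=-\sum_{i\in I}(1+o(1))\,\kappa_is_{ki}w_{ki}^2.$$

Suppose that (i) holds. Then alternative (b) is impossible. In case (a), formula (7.2) gives $w_k\to0$. Thus $u\in T$ and $Hu\perp T$, contrary to (i).

Suppose that (ii) holds. In both alternatives $\langle w_k,\eta_k\rangle\to u^tHu$. By (7.2) we obtain $u\in T$ and $\kappa u^tHu\le0$, contrary to (ii). This proves sufficiency.

For necessity we construct secants. Let $s_{ki}\to\infty$ and $\tilde\eta_k\in\mathbb R^m$ be given such that the numbers $w_{ki}=-\kappa_i\tilde\eta_{ki}/s_{ki}$, $i\in I$, converge. Put

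$$y_{ki}=(2s_{ki})^{-2},\qquad y_{ki}'=y_{ki}+\tau_kw_{ki},\qquad \mu_k=1,\qquad \mu_k'=1+\tau_k\tilde\eta_{km},$$

and determine $y_{km},y_{km}'$ from the constraint. Since $\partial_i\psi_i(y_k)=\kappa_is_{ki}$, sufficiently small $\tau_k$ give

$$\eta_k=\tilde\eta_k+o(1+\|\tilde\eta_k\|),\qquad \langle w_k,\eta_k\rangle=-\sum_{i\in I}\kappa_i\tilde\eta_{ki}^2/s_{ki}+o(1).$$

Now let $0$ be strongly stable. If $Hu=\bar A^t\eta$ for a unit vector $u\in T$, then $\tilde\eta_k=\eta$ and $s_{ki}=k$ produce alternative (a). Hence (i) holds when $\operatorname{rank}\bar A=m$.

Let $\operatorname{rank}\bar A<m$ and $T\ne\{0\}$. Suppose that $\kappa_iu^tHu\le0$ for some $i\in I$ and some unit vector $u\in T$. Choose $0\ne\zeta\in\ker\bar A^t$ with $\zeta_i\ge0$, and put

$$\tilde\eta_k=k^2\zeta+ke_i,\qquad s_{ki}=\frac{\tilde\eta_{ki}^2}{|u^tHu|+1/k},\qquad s_{kj}=k^5\quad(j\ne i).$$

Then $w_k\to0=\bar Au$ and $\langle w_k,\eta_k\rangle\to u^tHu$, which is alternative (b). Thus every $\kappa_iH$ is positive definite on $T$, and (ii) holds.

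Finally, let $T=\{0\}$ and $n<m$, and suppose that the $\kappa_i$ are not all equal. Let $\tilde A\in\mathbb R^{(m-1)\times(n-1)}$ represent the first $m-1$ rows of $\bar A$ on $\ker D\bar F_m(0)$. Weak stability is preserved by small changes of these rows, so we may assume that all maximal minors of $\tilde A$ are nonzero. By the Cauchy–Binet formula,

$$\det\big(\tilde A^t\operatorname{diag}(\kappa_is_i)\tilde A\big)=\sum_{J\subset I,\ |J|=n-1}(\det\tilde A_J)^2\prod_{i\in J}\kappa_is_i.$$

Since $1\le n-1<m-1$, coefficients of both signs occur. Each monomial can be made dominant, so the determinant vanishes for some $s$ with positive entries.

Hence there are a unit vector $u\in\ker D\bar F_m(0)$ and $\zeta\in\ker\bar A^t$ such that $w=\bar Au$ satisfies $\zeta_j=-\kappa_js_jw_j$ for all $j\in I$. In particular, $\sum_{j\in I}\kappa_js_jw_j^2=0$. Since $T=\{0\}$, there is $i\in I$ with $w_i\ne0$. The choice

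$$s_k=ks-\kappa_i\frac{u^tHu}{w_i^2}\,e_i,\qquad \tilde\eta_{kj}=-\kappa_js_{kj}w_j\quad(j\in I),\qquad \tilde\eta_{km}=k\zeta_m$$

produces alternative (b). Thus the $\kappa_i$ are all equal, and (ii) holds. □
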